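# Which Fuzzy Concepts Force Log-Concave Channels?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tull showed that a monoidal category of channels with quasi-concave effects consists of log-concave channels, assuming that it has every crisp concept, certain graded concepts on $[0,1]$, and only "well-behaved" objects. We determine which concepts are really needed, for categories of convex Borel subsets of separable Banach spaces that contain the continuous affine maps. We give a necessary and sufficient condition for a family of concepts to force log-concavity of all channels into a space $Y$. It covers every $Y$ with more than one point that is finite-dimensional, is bounded, or contains a line, and it is always witnessed by at most two concepts. On the spaces $\mathbb R^n$ there are exactly three maximal categories of this kind. We also give normal forms for log-concave channels that are normalised or have finite-dimensional output. Finally, Tull's well-behavedness conjecture fails in every infinite-dimensional Banach space, but his theorem holds without it on standard Borel convex spaces with measurable operations.

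## 1 Introduction

How much does an agent's stock of concepts tell us about the processes it can use? In Gärdenfors' theory of conceptual spaces [7], a graded concept should be *quasi-concave*: a point between two others belongs to the concept at least as much as one of them does. Tull [15] observed that this requirement restricts processes too, since composing a process with a concept gives a new concept. He introduced the category $\mathbf{LCon}$ of log-concave channels and proved it canonical in the following sense [15, Theorem 19]. A symmetric monoidal category of channels with quasi-concave effects lies inside $\mathbf{LCon}$, provided that

- every measurable convex subset of every object is an effect;
- $[0,1]$ is an object and carries all affine or all exponential effects (or else all effects are assumed log-concave);
- every object satisfies a measurability condition called *well-behavedness*.

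The first assumption is very strong, as an agent may possess only a few concepts. Our main result, Theorem 14, replaces all three by a condition that is necessary as well as sufficient. We work with convex Borel subsets of separable Banach spaces, and assume that the category contains the continuous affine maps. Call the restriction of a concept to an open segment, ray or line a *trace* if it is non-zero at more than one point. A family of log-concave concepts then forces all channels into $Y$ to be log-concave exactly in the following circumstances.

| The space $Y$ | Necessary and sufficient condition |
|---|---|
| is bounded, with more than one point | some trace on a segment is not exponential |
| contains a ray, and its closure contains no line | some trace on a ray rises somewhere, and some trace on a ray falls somewhere |
| contains a line | some trace on a line is not constant |

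In finite dimension these cases exhaust the spaces with more than one point. The conclusion is also stronger than Tull's, since the log-concavity inequality is obtained for all Borel sets, convex or not.

From this we deduce that on the spaces $\mathbb R^n$ there are exactly three maximal categories with affine maps and quasi-concave effects, of which $\mathbf{LCon}$ is one (Theorem 16). We also describe the channels that occur. Those with finite-dimensional output have jointly log-concave densities along a fixed subspace (Theorem 19), which answers a question in [15, Section 6]. The normalised ones are affine maps followed by input-independent noise (Theorem 20).

Tull does not assume that affine maps are present, and allows abstract convex spaces. In that setting we keep his first assumption and the object $[0,1]$, drop the graded effects, and weaken well-behavedness (Theorem 17). The last step matters: he conjectured that all normed spaces are well-behaved, but no infinite-dimensional Banach space is (Proposition 3).

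**Related work.** The category $\mathbf{LCon}$ is used in later work such as [16], which refers to [15] for its justification. We know of no earlier strengthening of the canonicity theorem. Its closest classical relative is Ibragimov's theorem [8] that the laws on $\mathbb R$ preserving unimodality under convolution are the log-concave ones. Kolesnikov [11] studies diffusions preserving log-concavity, and Ishige, Salani and Takatsu [9] characterise log-concavity among generalised concavities. Lemma 4 is an elementary relative of results of Debreu and Koopmans [5] and Crouzeix and Lindberg [4]. Section 6 builds on Borell's description of a single log-concave measure [2, 3], and on the equality case of the Prékopa–Leindler inequality, due to Dubuc [6]. The idea of testing a channel $f$ through $f\otimes\mathrm{id}$ is Tull's.

**Structure of article.** Sections 2, 3 and 4 treat spaces, concepts and channels in turn. Section 5 proves the canonicity theorems and Section 6 the normal forms. Section 7 illustrates the results.

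## 2 Convex Spaces

As in [15], a *convex space* is a convex algebra, that is, a set with finite convex combinations, equipped with a $\sigma$-algebra. We write $x+_py=px+(1-p)y$ and $A+_pB=\{a+_pb\mid a\in A,\ b\in B\}$. Unless stated otherwise, $0<p<1$. A *crisp concept* is a measurable convex subset.

**Definition 1.** A convex space is *standard* if it is a standard Borel space and $(x,y,t)\mapsto x+_ty$ is measurable. It is *geometric* if it is a non-empty convex Borel subset of a separable real Banach space, with its Borel $\sigma$-algebra.

Geometric spaces are standard, and finite measures on them are inner regular with respect to compact sets.

**Definition 2 (Types).** A geometric space $Y$ has

- *type $(0,1)$* if it is bounded and has more than one point;
- *type $(0,\infty)$* if it contains a ray and its closure contains no line;
- *type $\mathbb R$* if it contains a line.

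The letter $J$ always denotes one of these three intervals.

In finite dimension, an unbounded convex set contains a ray, and a convex set contains a line whenever its closure does [14, §8]. So every finite-dimensional $Y$ with more than one point has a type.

Tull calls $Y$ *well-behaved* if, for all crisp concepts $A,B$, the convex set
$$H(A,B)=\{(a+_tb,\,t)\mid a\in A,\ b\in B,\ t\in[0,1]\}\subseteq Y\times[0,1]$$
is measurable. The next result is not needed for the main theorem, but shows why we must avoid this hypothesis.

**Proposition 3.** A Banach space with its Borel $\sigma$-algebra is well-behaved if and only if it is finite-dimensional.

*Proof.* In $\mathbb R^n$ we use a standard argument with sets of unicity. The set $H(A,B)$ is analytic, and consists of those $(y,t)$ for which the convex set
$$Q_{y,t}=\{(a,b)\in A\times B\mid a+_tb=y\}$$
is non-empty. If $Q_{y,t}$ has dimension $d\geq0$, then some $d$ coordinates map its affine hull bijectively onto $\mathbb R^d$, and the image of $Q_{y,t}$ contains a rational point. Hence $Q_{y,t}\neq\emptyset$ if and only if it meets in exactly one point one of the countably many flats obtained by giving some coordinates rational values. For each flat this condition is co-analytic, by Lusin's theorem that the points over which a Borel set has a singleton section form a co-analytic set [10, 18.11]. So $H(A,B)$ is both analytic and co-analytic, and hence Borel.

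An infinite-dimensional Banach space contains a normalised basic sequence $u_1,u_2,\dots$, by Mazur's theorem. Choose a Borel map $g:[0,\frac12]\to\mathbb R$ with non-Borel image, and put
$$v(r)=ru_1+r^2u_2,\qquad w(s)=\sum_{n\ge0}s^nu_{n+3}.$$
Let $A$ be the convex hull of the points $v(g(s))+w(s)$, and let $B$ be the closed span of $u_3,u_4,\dots$. The vectors $w(s)$ are linearly independent, by Vandermonde's determinant. So each point of $A$ has a unique expression with parameters $s_1<\dots<s_k$ and positive weights. Injective Borel images of Borel sets are Borel [10, 15.1], and therefore $A$ is Borel.

Now $\frac12v(r)\in A+_{1/2}B$ exactly when $(r,r^2)$ is a convex combination of points $(g(s),g(s)^2)$. By strict convexity of the parabola, this says that $r$ lies in the image of $g$. So $A+_{1/2}B$, a section of $H(A,B)$, is not Borel. ∎

## 3 Fuzzy Concepts and their Traces

A non-negative function $e$ on a convex space is *quasi-concave* if $e(x+_py)\ge\min\{e(x),e(y)\}$, and *log-concave* if $e(x+_py)\ge e(x)^pe(y)^{1-p}$. A *fuzzy concept* is a measurable log-concave function with values in $[0,1]$. We write $(e\otimes e')(x,y)=e(x)e'(y)$.

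First we note that the auxiliary affine or exponential functions in [15, Theorem 8] are unnecessary.

**Lemma 4.** If $e\otimes e$ is quasi-concave, then $e$ is log-concave.

*Proof.* Put $\varphi(t)=e(x+_ty)$. Comparing the points $(s,t)$ and $(t,s)$ with their midpoint gives $\varphi(\frac{s+t}2)^2\ge\varphi(s)\varphi(t)$. Hence $\varphi(q)\ge\varphi(1)^q\varphi(0)^{1-q}$ for dyadic $q\in(0,1)$. Restricting $e\otimes e$ to the diagonal shows that $\varphi$ is quasi-concave. So $\varphi(p)\ge\min\{\varphi(q),\varphi(q')\}$ for dyadic $q<p<q'$, and we let $q,q'\to p$. ∎

**Definition 5 (Traces and rich families).** A *$J$-trace* of a fuzzy concept $e$ on $X$ is a function $e\circ\gamma$, with $\gamma:J\to X$ affine, which is non-zero at more than one point. A family $\mathcal F$ of fuzzy concepts is

- *$(0,1)$-rich* if some $(0,1)$-trace of a member is not *exponential*, meaning of the form $\alpha\exp(\kappa t)$;
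- *$(0,\infty)$-rich* if, among the $(0,\infty)$-traces of its members, one fails to be non-increasing and one fails to be non-decreasing;
- *$\mathbb R$-rich* if some $\mathbb R$-trace of a member is not constant.

The *support* $\{\varphi>0\}$ of a trace is an interval with interior. The trace is continuous except possibly at the endpoints of this interval, where its value is at most its limit from inside.

Richness lets us build arbitrarily sharp peaks. For $R>0$ let $D_R$ be $[-R,R]$, $[-R,\infty)$ or $\mathbb R$, according as $J$ is $(0,1)$, $(0,\infty)$ or $\mathbb R$.

**Lemma 6 (Peaks).** Let $\mathcal F$ be $J$-rich and $R>0$. There are probability densities $k_n$ on $\mathbb R$, converging weakly to $\delta_0$, with the following property. On $D_R$, each $k_n$ is a positive multiple of a finite product of functions $s\mapsto\varphi(b+\lambda s)$, where $\varphi$ is a $J$-trace of a member of $\mathcal F$ and $b+\lambda D_R\subseteq J$.

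*Proof.* It suffices to find, for each small $\delta\in(0,R)$, such a product $\psi$ that is continuous at $0$ and satisfies
$$\psi(-\delta)<\psi(0)\quad\text{and}\quad\psi(\delta)<\psi(0).\tag{1}$$
Indeed, extend $\psi$ by zero outside $D_R$. By log-concavity it is integrable, and is at most $\eta=\max\psi(\pm\delta)$ outside $[-\delta,\delta]$. It exceeds some $\eta'>\eta$ near $0$. So $\psi^N/\int\psi^N$ has mass at least $1-\delta$ in $[-\delta,\delta]$ for large $N$.

*The case $J=(0,1)$.* Let $\varphi$ be a non-exponential trace. There is $c>0$ such that, for every small $h>0$, some $b\in[c,1-c]$ interior to the support satisfies
$$\varphi(b-h)\varphi(b+h)<\varphi(b)^2.\tag{2}$$
If $\varphi$ is everywhere positive, take a point $b$ at which the concave function $\log\varphi$ is not locally affine. Otherwise the support has an endpoint in $(0,1)$, and we take $b$ at distance less than $h$ from it. With $\lambda=c/(2R)$ and $h=\lambda\delta$, the function $\psi(s)=\varphi(b+\lambda s)\varphi(b-\lambda s)$ satisfies (1).

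*The cases $J=(0,\infty)$ and $J=\mathbb R$.* There are traces $\varphi_\pm$ and points $t_\pm<t'_\pm$ with
$$\varphi_+(t_+)<\varphi_+(t_+'),\qquad \varphi_-(t_-)>\varphi_-(t'_-).$$
For $J=\mathbb R$, use a non-constant trace and its reflection. Moving these points slightly, we may assume that they are not endpoints of the respective supports. For the ray put $c=\frac12\min\{t_+,t_-\}$ and $\lambda=c/(2R)$. For the line put $\lambda=1$.

Let $h=\lambda\delta$, and take a translate of $h\mathbb Z$ avoiding the endpoints of both supports. For small $\delta$ the two strict inequalities persist at nearby grid points. So there are grid points $b_\pm$, which are at least $c$ in the case of the ray, with
$$\varphi_+(b_+-h)<\varphi_+(b_+),\qquad\varphi_-(b_-)>\varphi_-(b_-+h).$$
We may also assume that $\varphi_+$ satisfies (2) at $b_+$. If it does not, then by log-concavity $\varphi_+$ grows by the same factor over the next step, and we replace $b_+$ by $b_++h$. This must stop, because $\varphi_+\le1$.

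Define
$$l_\pm=\log\frac{\varphi_\pm(b_\pm)}{\varphi_\pm(b_\pm-h)}\in(-\infty,\infty],\qquad r_\pm=\log\frac{\varphi_\pm(b_\pm+h)}{\varphi_\pm(b_\pm)}\in[-\infty,\infty).$$
Then $l_+>0$, $l_+>r_+$, $l_-\ge r_-$ and $r_-<0$. For $\theta\in(0,1)$ put $l(\theta)=\theta l_++(1-\theta)l_-$, and define $r(\theta)$ likewise, so that $l(\theta)>r(\theta)$. The sets $\{l>0\}$ and $\{r<0\}$ are open, non-empty and cover $(0,1)$. They therefore share a rational point $i/(i+j)$, with $i,j$ positive integers. Then
$$\psi(s)=\varphi_+(b_++\lambda s)^i\,\varphi_-(b_-+\lambda s)^j$$
satisfies (1). ∎

## 4 Theories of Channels

A *channel* $f:X\to Y$ assigns measurably to each $x\in X$ a subprobability measure $f(x)=f(x,-)$ on $Y$. It is *normalised* if each $f(x)$ has mass $1$. Channels between convex spaces form a symmetric monoidal category $\mathbf{Prob}$, with composition by integration and tensor by product measures. Its unit $I$ is a point. *States* $I\to X$ are subprobability measures, and *effects* $X\to I$ are measurable functions into $[0,1]$. A measurable map $a$ is identified with the channel $x\mapsto\delta_{a(x)}$.

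**Definition 7.** Consider the inequality
$$f(x+_px',M)\ \ge\ f(x,A)^p\,f(x',B)^{1-p}.\tag{3}$$
The channel $f$ is *log-concave* [15] if (3) holds whenever $A,B$ are crisp concepts and $M=A+_pB$ is measurable. It is *fully log-concave* if (3) holds for all measurable $A,B,M$ with $M\supseteq A+_pB$.

For geometric $Y$, inner regularity reduces full log-concavity to the case of compact $A,B$ and $M=A+_pB$.

**Remark 8.** The proof in [15, Theorem 16] that log-concave channels form a symmetric monoidal category uses (3) for crisp $A,B$ and measurable $M\supseteq A+_pB$, even when $A+_pB$ is not measurable. This is legitimate on geometric spaces. Replace $A$ and $B$ by convex hulls of $\sigma$-compact subsets of the same measure. These hulls and their Minkowski combination are $\sigma$-compact. We use that theorem only for geometric spaces.

**Definition 9 (Theories).** Let $\mathcal O$ be a class of geometric spaces containing $I$ and closed under products. A *theory on $\mathcal O$* is a symmetric monoidal subcategory of $\mathbf{Prob}$ with objects $\mathcal O$, which contains all continuous affine maps between them, and whose effects are all quasi-concave.

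By Lemma 4, the effects of a theory are fuzzy concepts. They are closed under continuous affine substitution, and hence, by copying, under pointwise products. Conversely, any such class gives a theory, by a construction modelled on complete positivity (compare [15, Remark 20]).

**Lemma 10.** Let $\mathcal M$ be a class of fuzzy concepts on spaces in $\mathcal O$ that contains the constant $1$ and is closed under pointwise products and continuous affine substitution. Let $\mathbf{Pres}(\mathcal M)$ consist of the channels $f:X\to Y$ such that $e\circ(f\otimes\mathrm{id}_W)\in\mathcal M$ for all $W\in\mathcal O$ and all $e\in\mathcal M$ on $Y\otimes W$. Then $\mathbf{Pres}(\mathcal M)$ is a theory whose effects are exactly $\mathcal M$.

*Proof.* The defining condition holds for continuous affine maps, which include the coherence isomorphisms. It is preserved by composition and by tensoring with identities, and hence by tensor products. An effect satisfying it lies in $\mathcal M$, as we see by taking $W=I$ and $e=1$. Conversely, if $f\in\mathcal M$, then $e\circ(f\otimes\mathrm{id}_W)=f\otimes e\in\mathcal M$. ∎

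## 5 Canonicity of Log-Concave Channels

We need the following classical result.

**Lemma 11 (Prékopa–Leindler inequality [13]).** If non-negative measurable functions on $\mathbb R^m$ satisfy $h(z+_pz')\ge h_1(z)^ph_0(z')^{1-p}$ for all $z,z'$, then $\int h\ge(\int h_1)^p(\int h_0)^{1-p}$.

**Proposition 12 (Richness suffices).** Let $f:X\to Y$ belong to a theory whose effects include a $J$-rich family. Suppose that $Y$ has type $J$, or that $J=\mathbb R$. Then $f$ is fully log-concave.

*Proof.* If $Y$ is a point, this is Lemma 4, so assume otherwise. Call a continuous linear functional on the ambient space of $Y$ *admissible* if it maps $Y$ into some $D_R$.

Admissible functionals separate points. This is clear for $J=(0,1)$ and $J=\mathbb R$. For the ray, $\overline Y$ is an intersection of half-spaces $\{\ell\ge c\}$ with $\ell$ admissible. If all such $\ell$ vanished on some $v\ne0$, then $\overline Y$ would contain a line. By the Lindelöf property, some sequence $\ell_1,\ell_2,\dots$ of admissible functionals already separates points. Write $T_m=(\ell_1,\dots,\ell_m)$.

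Fix $x,x'\in X$ and non-empty compact $K,L\subseteq Y$, and put $M=K+_pL$. Fix $m$, and choose $r$ so that the cube $Z=[-r,r]^m$ contains the $1$-neighbourhoods of $T_mK$ and $T_mL$. Take an admissible functional that is non-constant on $Y$. Multiplying it by a large positive number and adding a constant, we get an affine function $\tau$ with $\tau(Y)\supseteq[-r,r]$. The functions
$$a_i(y,u_1,\dots,u_m)=\ell_i(y)+\tau(u_i),\qquad 1\le i\le m,$$
map $Y\times Y^m$ into a common $D_R$. Let $k_n$ be given by Lemma 6 for this $R$. Each function $\varphi(b+\lambda a_i)$ arising from that lemma is a member of the rich family composed with a continuous affine map. So $\prod_ik_n\circ a_i$ is a positive multiple of an effect of the theory.

For $\xi\in X$ and $z\in\mathbb R^m$ define
$$g_n(\xi,z)=\int_Y\prod_{i=1}^mk_n(\ell_i(y)-z_i)\,f(\xi,dy).$$
Composing the effect above with $f\otimes\mathrm{id}_{Y^m}$ shows that $g_n(\xi,-\tau(u_1),\dots,-\tau(u_m))$ is log-concave in $(\xi,u)$. Hence $g_n$ is log-concave on $X\times Z$.

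Write $S^\delta$ for the open $\delta$-neighbourhood of $S$. For $\delta<1$, Lemma 11 gives
$$\int_{\overline{(T_mM)^\delta}}g_n(x+_px',z)\,dz\ \ge\ \Big(\int_{(T_mK)^\delta}g_n(x,z)\,dz\Big)^p\Big(\int_{(T_mL)^\delta}g_n(x',z)\,dz\Big)^{1-p}.$$
As $n\to\infty$, the measure $g_n(\xi,z)\,dz$ converges weakly to the image of $f(\xi)$ under $T_m$. Apply the portmanteau theorem to the closed set on the left and the open sets on the right, and then let $\delta\to0$. We obtain
$$f\big(x+_px',\,Y\cap T_m^{-1}(T_mM)\big)\ge f(x,K)^pf(x',L)^{1-p}.$$

Finally, the sets $T_m^{-1}(T_mM)$ decrease to $M$. Indeed, if $y$ lies in all of them, the non-empty compact sets $\{y'\in M\mid T_my'=T_my\}$ decrease, and any common point equals $y$. Letting $m\to\infty$ proves (3) for compact sets. ∎

**Proposition 13 (Richness is necessary).** Let $Y\in\mathcal O$ have type $J$, and let $\mathcal F$ be a family of fuzzy concepts on spaces in $\mathcal O$ that is not $J$-rich. Then some theory on $\mathcal O$ contains $\mathcal F$ together with a normalised state of $Y$ that is not log-concave.

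*Proof.* All $J$-traces of members of $\mathcal F$ share one property $P$. It is "exponential" for the segment, one of "non-increasing" and "non-decreasing" for the ray, and "constant" for the line. Let $\mathcal M\supseteq\mathcal F$ be the class of all fuzzy concepts on spaces in $\mathcal O$ whose $J$-traces have property $P$. If a product of two restrictions is a trace, then both factors are traces. It follows that $\mathcal M$ satisfies the hypotheses of Lemma 10.

Choose an injective affine map $\gamma:J\to Y$. Put $q(\xi)=1-\xi^2$ if $P$ is "non-decreasing", and $q(\xi)=\xi^2$ otherwise. Let $\omega$ be the law of $\gamma(q(\xi))$, for $\xi$ uniform on $(0,1)$. Up to reflection, $q(\xi)$ has the strictly log-convex density $1/(2\sqrt s)$. So $\omega$ violates (3) on the images of short intervals of equal length centred at $\frac14,\frac12,\frac34$.

We show that $\omega\in\mathbf{Pres}(\mathcal M)$. Given $e\in\mathcal M$ on $Y\otimes W$, put
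$$G(s,w)=e(\gamma(s),w),\qquad h(w)=\int_0^1G(q(\xi),w)\,d\xi.$$
We must prove that $h\in\mathcal M$. For affine $\beta:J\to W$, consider the convex set
$$S_\beta=\{(s,t)\in J^2\mid G(s,\beta(t))>0\}.$$
If $h\circ\beta$ is non-zero at two points, then $S_\beta$ contains segments on two distinct parallel lines, and so has interior.

*The ray and the line.* Let $N$ be the set of $w$ for which $G(-,w)$ is non-zero at more than one point. It is convex, and $h$ vanishes outside it. For $w\in N$, the function $G(-,w)$ has property $P$. By the convexity or concavity of $q$, for $w,w'\in N$ we have
$$G\big(q(\xi+_p\xi'),w+_pw'\big)\ge G\big(q(\xi)+_pq(\xi'),w+_pw'\big)\ge G(q(\xi),w)^p\,G(q(\xi'),w')^{1-p}.$$
Lemma 11 shows that $h$ is log-concave on $N$, and hence on $W$.

Now let $h\circ\beta$ be a $J$-trace. As $S_\beta$ is convex with interior, for all but at most two values of $s$ its section over $s$ is empty or has more than one point. For those $s$, the function $t\mapsto G(s,\beta(t))$ is zero or has property $P$. Integrating shows that $h\circ\beta$ has property $P$.

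*The segment.* Suppose that $S_\beta$ has interior. Every point of $(0,1)^2$ lies on an open segment in this square that meets the interior of $S_\beta$. Since the traces of $e$ are exponential, $G(s,\beta(t))$ is positive on the whole square. Its logarithm is then affine on every segment, so
$$G(s,\beta(t))=\alpha\exp(\kappa s+\mu t),\qquad h(\beta(t))=\alpha'\exp(\mu t),\tag{4}$$
where $\alpha'=\alpha\int_0^1\exp(\kappa q(\xi))\,d\xi$. Thus $h\circ\beta$ is exponential whenever it is non-zero at two points.

It remains to check log-concavity. Suppose that $h(w_0),h(w_1)>0$, and let $\beta(t)=w_1+_tw_0$. By convexity of $\{G>0\}$, the set $S_\beta$ has interior, so (4) holds. Log-concavity of $e$ bounds the endpoint values by the interior limits: $G(s,w_i)\le\alpha\exp(\kappa s+\mu i)$ for $i=0,1$. Hence $h(w_i)\le\alpha'\exp(\mu i)$, and so $h(\beta(p))\ge h(w_1)^ph(w_0)^{1-p}$. ∎

Together these give the main theorem.

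**Theorem 14 (Exact criterion for canonicity).** Let $\mathcal F$ be a family of fuzzy concepts on spaces in $\mathcal O$, and let $Y\in\mathcal O$ have type $J$. The following are equivalent.

1. $\mathcal F$ is $J$-rich.
2. In every theory on $\mathcal O$ containing $\mathcal F$, every channel into $Y$ is fully log-concave.
3. In every theory on $\mathcal O$ containing $\mathcal F$, every normalised state of $Y$ is log-concave.

When they hold, they hold for a subfamily with at most two members, and with one member unless $J=(0,\infty)$.

*Proof.* Proposition 12 gives $1\Rightarrow2$, the implication $2\Rightarrow3$ is immediate, and Proposition 13 gives $3\Rightarrow1$. The last claim follows from Definition 5. ∎

The two categories distinguished in [15, Remark 17] therefore agree on geometric spaces.

**Corollary 15.** Every log-concave channel between geometric spaces is fully log-concave.

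*Proof.* By Remark 8 these channels form a theory. It contains the $\mathbb R$-rich effect $\exp(-t^2)$, so Proposition 12 applies. ∎

On Euclidean spaces we need not assume that any particular concept is present.

**Theorem 16 (Three maximal theories).** There are exactly three maximal theories on the spaces $\mathbb R^n$, $n\geq0$, and every theory on these spaces lies in one of them. They are:

1. the log-concave channels;
2. the channels whose total mass does not depend on the input;
3. $\mathbf{Pres}(\mathcal A)$, where $\mathcal A$ consists of the functions $c1_L$ with $c\in[0,1]$ and $L$ an affine subspace.

*Proof.* The second class is $\mathbf{Pres}$ of the constants, so all three are theories.

Let $\mathbf C$ be any theory on these spaces. If its effects are $\mathbb R$-rich, it lies in the first class by Proposition 12. If its effects are all constant, composing with discarding shows that it lies in the second.

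Otherwise all $\mathbb R$-traces are constant, but some effect is not. An effect that is positive at two points is then constant on the line through them, so all effects belong to $\mathcal A$. Restricting a non-constant one to a suitable line gives an effect $c1_{\{0\}}$ on $\mathbb R$, with $c>0$. If $L$ is defined by $k$ affine equations, then $c^k1_L$ is an effect of $\mathbf C$. So for $f\in\mathbf C$, the function $1_L\circ(f\otimes\mathrm{id})$ is a multiple of an effect of $\mathbf C$, and belongs to $\mathcal A$. Thus $\mathbf C\subseteq\mathbf{Pres}(\mathcal A)$.

Finally, each class has a member lying in neither of the others. For the first take the effect $\exp(-t^2)$. For the second take the map $t\mapsto t^2$, which pulls $1_{\{1\}}$ back to $1_{\{-1,1\}}$. For the third take $\omega\otimes1_{\{0\}}$, where $\omega$ is the state of $\mathbb R$ from the proof of Proposition 13, in which $\mathcal M=\mathcal A$. ∎

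We return to abstract convex spaces, with no affine maps assumed. The next result contains [15, Theorem 19]. We follow Tull's argument, adding a convex separation step in the spirit of Preiss [12].

**Theorem 17 (Canonicity on standard spaces).** Let $\mathbf C$ be a symmetric monoidal subcategory of $\mathbf{Prob}$ with $[0,1]$ as an object. Suppose that its effects are quasi-concave and include all crisp concepts. Then every channel $f:X\to Y$ of $\mathbf C$ with $Y$ standard or well-behaved is log-concave.

*Proof.* All effects are log-concave, by Lemma 4. Let $A,B$ be non-empty crisp concepts with $M=A+_pB$ measurable. We claim that some crisp concept $H\supseteq H(A,B)$ is disjoint from $N=(Y\setminus M)\times\{p\}$. If $Y$ is well-behaved, take $H=H(A,B)$.

If $Y$ is standard, then $H(A,B)$ is analytic, and so is the convex hull of any analytic set. Consider the property $\operatorname{conv}(S)\cap N=\emptyset$ of a set $S$. For the sections $S_z$ of any analytic set, it is a co-analytic condition on $z$. The first reflection theorem [10, 35.10] says that an analytic set with such a property has a Borel superset with the same property. Applying it repeatedly gives Borel sets $S_1\supseteq H(A,B)$ and $S_{n+1}\supseteq\operatorname{conv}(S_n)$, all disjoint from $N$. Their union is the required $H$.

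The sections of $H$ satisfy $H^1\supseteq A$, $H^0\supseteq B$ and $H^p\subseteq M$. The effect $1_H\circ(f\otimes\mathrm{id})$ is $(x,t)\mapsto f(x,H^t)$, and its log-concavity gives (3). ∎

## 6 Normal Forms for Log-Concave Channels

We now make the conclusion of Theorem 14 explicit. All spaces in this section are geometric, so Corollary 15 applies.

**Lemma 18 (Borell [2, 3]).** A non-zero, finite, fully log-concave measure on $\mathbb R^m$ has a bounded log-concave density on the affine hull of its support. For a fully log-concave probability measure on a separable Banach space, the norm is integrable.

Lebesgue measure on a single point is understood to be the unit mass.

**Theorem 19 (Densities).** A channel $f:X\to Y\subseteq\mathbb R^m$ is log-concave if and only if it vanishes outside a crisp concept $D\subseteq X$ and, for $x\in D$,
$$f(x,A)=\int_V1_A(a(x)+v)\,\rho(x,v)\,dv.\tag{5}$$
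Here $V\subseteq\mathbb R^m$ is a linear subspace independent of $x$, the map $a:D\to V^\perp$ is measurable and affine, and $\rho:D\times V\to[0,\infty)$ is measurable and log-concave.

*Proof.* Lemma 11, applied on $V$, shows that (5) implies (3).

Conversely, let $f$ be log-concave, and put $D=\{x\mid f(x,Y)>0\}$. This is a crisp concept, and we may assume it non-empty. For $x\in D$, let $L_x$ be the affine hull of the support of $f(x)$ in $\mathbb R^m$, with direction space $V_x$ of dimension $d(x)$. For $x,x'\in D$ and $x''=x+_px'$, applying (3) to balls gives
$$f\big(x'',B_\epsilon(y+_py')\big)\ge f(x,B_\epsilon(y))^p\,f(x',B_\epsilon(y'))^{1-p}.\tag{6}$$
Taking $y,y'$ in the supports shows that $L_{x''}\supseteq L_x+_pL_{x'}$. Hence $V_{x''}\supseteq V_x+V_{x'}$.

Next take $y,y'$ to be Lebesgue points at which the respective densities are positive. As $\epsilon\to0$, the right side of (6) has exact order $\epsilon^{pd(x)+(1-p)d(x')}$. By Lemma 18 the left side is $O(\epsilon^{d(x'')})$. Therefore
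$$\max\{d(x),d(x')\}\le d(x'')\le p\,d(x)+(1-p)\,d(x').$$
So $V_x=V_{x'}=V_{x''}$. Call this common subspace $V$, and its dimension $d$. Now $L_{x''}=L_x+_pL_{x'}$, so the unique point $a(x)$ of $L_x\cap V^\perp$ is affine in $x$. It is measurable, being the mean of the projection onto $V^\perp$ of $f(x)/f(x,Y)$.

With $c_d$ the volume of the unit ball of $V$, define
$$\rho(x,v)=\liminf_{n\to\infty}\ c_d^{-1}n^d\,f\big(x,B_{1/n}(a(x)+v)\big).$$
This function is measurable, finite by Lemma 18, and log-concave by (6). Lebesgue's differentiation theorem gives (5). ∎

For normalised channels, which form the Markov category of [15], no restriction on dimension is needed. The proof includes the one-dimensional log-concave case of the equality condition in Lemma 11 [6].

**Theorem 20 (Normalised channels are noisy affine maps).** Let $f:X\to Y$ be a normalised log-concave channel, where $Y$ lies in the separable Banach space $E$. There are a measurable affine map $a:X\to E$ and a log-concave probability measure $\nu$ on $E$ such that $f(x,A)=\nu(A-a(x))$ for all $x$ and $A$.

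*Proof.* By Lemma 18, $f(x)$ has a Bochner mean $a(x)\in E$. Let $\nu_x$ be the translate of $f(x)$ by $-a(x)$. It suffices to show, for each continuous linear functional $\ell$, that $\ell\circ a$ is affine and that $\ell_*\nu_x$ does not depend on $x$. Indeed, each $\ell\circ a$ is measurable, these functionals generate the Borel $\sigma$-algebra of $E$, and their laws determine a measure.

Apply Theorem 19 to $\ell\circ f:X\to\mathbb R$. If $V=0$, both claims are immediate. Otherwise $\ell\circ f$ has a jointly log-concave density $\rho$. Its quantile functions $Q_x:(0,1)\to\mathbb R$ are then continuously differentiable, with $Q_x'=1/\rho(x,Q_x)$.

Let $x''=x+_px'$ and $z=Q_x(u)+_pQ_{x'}(u)$. Applying (3) to half-lines shows that $\ell_*f(x'')$ has mass at least $u$ below $z$ and at least $1-u$ above it. Hence $Q_{x''}=Q_x+_pQ_{x'}$, and integrating over $u$ shows that $\ell\circ a$ is affine. Log-concavity of $\rho$ now gives
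$$pQ_x'+(1-p)Q_{x'}'=Q'_{x''}\le(Q_x')^p(Q_{x'}')^{1-p}.$$
By the equality case of the arithmetic–geometric mean inequality, $Q_x'=Q_{x'}'$. So the two laws are translates of each other, and $\ell_*\nu_x=\ell_*\nu_{x'}$. ∎

## 7 Toy Applications: Food and Height

**One colour is enough.** Consider a theory on the products of the colour cube and the taste simplex of [1, 15]. Suppose that it contains the concept *Green*, a small ball about pure green. A segment leaving this ball gives a non-exponential trace. By Theorem 14, every channel of the theory is log-concave, including those that concern only taste. By Theorem 20, every normalised channel from tastes to colours is an affine map with fixed noise. So if it assigns a definite colour to one taste, it does so to every taste.

**Affine and exponential concepts differ.** These two families play interchangeable roles in [15], where all crisp concepts are present. Without the crisp concepts they do not. On cubes, the single concept $t\mapsto t$ forces log-concavity of all channels. All exponential concepts together fail to do so, even when we add the indicators of all affine slices.

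**Two concepts can be needed.** Model height by $[0,\infty)$, take its powers as objects, and put
$$\mathrm{tall}(t)=1-\exp(-t),\qquad\mathrm{short}(t)=\exp(-t^2).$$
An affine map $(0,\infty)\to[0,\infty)$ has non-negative slope. So every ray trace of *tall* is non-decreasing, and every ray trace of *short* is non-increasing. Each concept alone is therefore compatible with a state that is not log-concave, while the pair forces every channel to be log-concave. Hence the bound of two concepts in Theorem 14 is sharp.

**Further questions.** Some infinite-dimensional spaces have no type, for example unbounded convex sets containing no ray. For these, Proposition 12 gives a sufficient condition, but we do not have an exact one. We have also not classified the maximal theories on cubes or orthants, where behaviour at the boundary allows possibilities absent from Theorem 16.
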